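\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\allowdisplaybreaks

\begin{document}

\title{Distribution-free limiting laws for reweighted Fisher matrices with a divergent number of spikes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large Fisher matrix built from independent coordinates overestimates each unbounded spike by the factor $1/(1-y)$, where $y$ is the limiting ratio of the dimension to the size $n$ of the second sample. We ask whether the spikes can be recovered when the coordinates are only uncorrelated. The factor can then be any number above one, and the limiting spectral distribution does not determine it. We remove it by weighting the second sample with the solution of a concave program that has no tuning parameter. Suppose that the populations are sub-Gaussian and that the squared Mahalanobis radius of the second stays below $\rho n$, with $\rho<1$. The reweighted matrix then estimates any $q=o(n)$ spikes $\lambda_i$ simultaneously, with relative error of order $\sqrt{q/n}+1/\lambda_i$. For $\rho>1$ no estimator is uniformly consistent. For $q=o(\sqrt n)$, every isolated spike $\lambda_i\gg\sqrt n$ satisfies a central limit theorem centered at $\lambda_i$, with an explicit variance that we estimate consistently.
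\end{abstract}

\noindent{\bf Keywords:} Central limit theorem, Fisher matrix, Inversion bias, Random matrix theory, Spiked population model.

\section{Introduction}\label{sec1}

When the dimension of the data is comparable to the sample size, sample eigenvalues are systematically distorted, and random matrix theory supplies the corrections. These are usually derived for linear transformations of vectors with independent coordinates. In the comparison of two covariance matrices the correction depends on this assumption at first order, however strong the signal is.

Let $\Sigma_1$ and $\Sigma_2$ be positive definite $p\times p$ matrices. We observe two independent samples
\[
u_j=\Sigma_1^{1/2}\y_j\quad(1\le j\le T),\qquad v_j=\Sigma_2^{1/2}\z_j\quad(1\le j\le n),
\]
where $\y_j$ and $\z_j$ have mean zero and identity covariance. With $S_1=T^{-1}\sum_ju_ju_j^\top$ and $S_2=n^{-1}\sum_jv_jv_j^\top$, the Fisher matrix is $F=S_2^{-1}S_1$. Its eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ are the sample versions of the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma_2^{-1}\Sigma_1$. In the spiked model only $q$ of the latter exceed one. We let $p/n\to y\in(0,1)$ and $p/T\to c>0$.

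Wachter \cite{Wa} found the limiting spectral distribution of $F$. For fixed $q$, the outliers and their fluctuations were studied in \cite{DJO} for Gaussian data and in \cite{WY,JHBL} for independent coordinates. Xie, Zeng and Zhu \cite{XZZ} allowed $q=o(n^{1/6})$ unbounded spikes, also with independent coordinates. They proved that
\begin{equation}\label{xzz}
\hat\lambda_i/\lambda_i\xrightarrow{p}1/(1-y)
\end{equation}
and obtained a central limit theorem (CLT) with an implicit centering. Its variance involves a fourth moment along a population eigenvector, and they left its estimation open. They also pointed out the contrast with the one-sample model of \cite{CHP}, where the limit corresponding to \eqref{xzz} is one.

This contrast raises a question. A sufficiently large one-sample spike needs no correction, whereas a two-sample spike always does. {\it Can the unbounded spikes of $\Sigma_2^{-1}\Sigma_1$ be estimated without a model for the dependence among the coordinates?} Remark~\ref{ex} shows that \eqref{xzz} already fails for a mixture of two Gaussian laws, and that the limiting spectral distribution does not reveal the right factor.

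We answer the question for sub-Gaussian populations. Each $v_jv_j^\top$ in $S_2$ is divided by one minus the leverage of $v_j$, the leverages being those of the reweighted sample itself. If $|\z_j|^2\le\rho n$ with $\rho<1$, the resulting Fisher matrix is consistent for any $q=o(n)$ unbounded spikes (Theorem~\ref{th1}). The bound $1$ on $\rho$ and the dependence of the error on $q$ are optimal (Theorem~\ref{th2}). We also prove a studentized CLT with no further condition on the distributions (Theorem~\ref{th3}). In the model of \cite{XZZ} its variance equals theirs, so reweighting costs nothing to first order.

The factor in \eqref{xzz} is an instance of inversion bias \cite{DLDM}. El Karoui \cite{EK} showed that this bias changes for elliptical populations, where a scalar still corrects it. The closest work is that of Niu, Liao, Ling and Mahoney \cite{NLLM} on row sampling. In our notation, they show that the weights $(1-v_j^\top\Sigma_2^{-1}v_j/n)^{-1}$ make the inverse nearly unbiased once $n$ exceeds a large multiple of $\sup|\z|^2\log p$. These weights involve the unknown $\Sigma_2^{-1}$, and they serve as the oracle in our proofs. Model-free estimators of functionals of $\Sigma_2^{-1}$ have been built by polynomial approximation \cite{KV} and by bias correction of finite order \cite{CKR,KL}, the latter reaching the rate $n^{-1/2}$ when $p$ is of smaller order than $n$. Here $p$ is proportional to $n$, the weights come from the data alone, and we obtain the limit law.

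Quadratic forms in $\z_j$ need not concentrate in our setting, so the CLT for sesquilinear forms used in \cite{WY,XZZ} is unavailable. We instead fix $\z_j$ and use the randomness of the other observations. This produces a potential bias of the same order as the fluctuations, governed by a slice of the fourth moment tensor. We show that it vanishes by means of Talagrand's comparison theorem.

Section~\ref{sec2} states the results and Section~\ref{sec3} proves them. The technical lemmas are in Section~\ref{sec4}.

\section{Main results}\label{sec2}
\subsection{Notations and assumptions}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms of matrices. The entrywise product is $\circ$, and $e_1,\dots,e_p$ is the standard basis. Positive constants $C$ and $\kappa$ may change from line to line. The populations may depend on $n$.

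Let $X=n^{-1/2}(v_1,\dots,v_n)$ have rank $p$, and let the columns of $U$ be a basis of $\ker X$. For $d\in(0,\infty)^n$ and $D=\diag(d)$, put
\begin{gather*}
S_2(d)=XD^{-1}X^\top,\qquad L(d)=\log\det S_2(d)+\sum_{j=1}^n(\log d_j-d_j),\\
M(d)=D^{-1}-D^{-1}X^\top S_2(d)^{-1}XD^{-1}=U(U^\top DU)^{-1}U^\top .
\end{gather*}
Differentiation gives
\begin{equation}\label{grad}
\partial_jL(d)=M_{jj}(d)-1,\qquad \nabla^2L(d)=-M(d)\circ M(d),
\end{equation}
so $L$ is concave. Let $\hat d$ be its maximizer. The {\it reweighted Fisher matrix} is
\[
\tilde F=S_2(\hat d)^{-1}S_1,
\]
with eigenvalues $\tilde\lambda_1\ge\dots\ge\tilde\lambda_p$. If $X$ has smaller rank or there is no unique maximizer, our statistics are defined arbitrarily. The equations $M_{jj}(d)=1$ say that $1-d_j$ is the leverage $v_j^\top S_2(d)^{-1}v_j/(nd_j)$. They are also the Kiefer--Wolfowitz conditions \cite{KW} for a fully supported D-optimal design on the rows of $U$.

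Neither $\hat d$ nor $\tilde\lambda_i$ changes when both samples are multiplied by an invertible matrix. Diagonalizing $\Sigma_1$ and $\Sigma_2$ simultaneously only rotates the $\y_j$ and the $\z_j$, which preserves the assumptions below. We therefore work in coordinates where
\[
\Sigma_2=I_p,\qquad \Sigma_1=\Lambda=\diag(\lambda_1,\dots,\lambda_p).
\]

\begin{assumption}\label{A1}
$y_p=p/n\to y\in(0,1)$, $c_p=p/T\to c\in(0,\infty)$, $1\le q=o(n)$ and $\lambda_q\ge1\ge\lambda_{q+1}$.
\end{assumption}
\begin{assumption}\label{A2}
The $\y_j$ and $\z_j$ are independent copies of vectors $\y$ and $\z$ with $\E\y\y^\top=\E\z\z^\top=I_p$. For a constant $K$ and every unit vector $a$, both $\E\exp\{(a^\top\y)^2/K^2\}$ and $\E\exp\{(a^\top\z)^2/K^2\}$ are at most $2$.
\end{assumption}
\begin{assumption}\label{A3}
$n\Pr(|\z|^2>\rho n)\to0$ for some constant $\rho<1$.
\end{assumption}
\begin{assumption}\label{A4}
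$q=o(\sqrt n)$, and the index $i=i(n)\le q$ satisfies $\lambda_i/\sqrt n\to\infty$ and $\min_{k\ne i}|\log(\lambda_k/\lambda_i)|\ge\kappa$.
\end{assumption}

For independent sub-Gaussian coordinates, Assumption~\ref{A3} follows from $y<1$. The procedure uses neither $K$ nor $\rho$.

\subsection{Weak consistency}

\begin{theorem}\label{th1}
Under Assumptions~\ref{A1}--\ref{A3}, $\hat d$ exists and is unique with probability tending to one. Moreover, $\tilde\lambda_{q+1}=O_p(1)$ and
\[
\max_{1\le i\le q}\frac{|\tilde\lambda_i/\lambda_i-1|}{\sqrt{q/n}+\lambda_i^{-1}}=O_p(1).
\]
\end{theorem}

No condition is placed on the gaps, multiplicities or relative sizes of the spikes.

\begin{remark}\label{ex}
The ordinary Fisher matrix has no universal limit under these assumptions. Let $q=1$, $\lambda_1\to\infty$, $\pi\in(y,1)$ and $s\in(0,1)$, and take
\[
\z\sim\pi\N\big(0,\pi^{-1}\diag(s,1,\dots,1)\big)+(1-\pi)\N\big(0,(1-\pi)^{-1}\diag(1-s,0,\dots,0)\big).
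\]
Given that $m$ observations come from the first component, the residual sum of squares $n/(S_2^{-1})_{11}$ is distributed as $s\pi^{-1}\chi^2_{m-p+1}+(1-s)(1-\pi)^{-1}\chi^2_{n-m}$. The decomposition in the proof of Theorem~\ref{th1}, applied to $S_2^{-1}$, gives
\[
\hat\lambda_1/\lambda_1=(S_2^{-1})_{11}+o_p(1)\xrightarrow{p}(1-sy/\pi)^{-1}.
\]
For each $y$ this limit takes every value in $(1,\infty)$. It depends on $s$, while the limiting spectral distribution of $F$ and the limiting law of $|\z|^2/p$ do not.
\end{remark}

\begin{theorem}\label{th2}
Let $p,n,T,q$ be as in Assumption~\ref{A1}.

(a) For large $n$, any $\lambda\ge1$ and any estimator $\check\lambda$, there is a Gaussian model with $q$ spikes, all at least $\lambda$, in which $|\check\lambda/\lambda_1-1|\ge\frac16\sqrt{q/T}$ with probability at least $1/3$.

(b) Fix $\rho>1$ and any two sequences $\lambda,\lambda'\to\infty$. There are two families of single-spike models, with $\lambda_1=\lambda$ in one and $\lambda_1=\lambda'$ in the other, that satisfy Assumption~\ref{A2} and $n\Pr(|\z|^2>\rho n)\to0$ uniformly, and for which suitable mixtures of the laws of the data have total variation distance tending to zero. Hence no estimator of $\lambda_1$ is uniformly ratio consistent.
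\end{theorem}

Thus, without independence, the role of the condition $p<n$ passes to the condition $|\z|^2<n$. The populations in (b) have densities, so $S_2$ is invertible there.

\subsection{Central limit theorem}

On the $L^2$ space of the law of $\z$, with inner product $\langle\cdot,\cdot\rangle$, consider the positive semidefinite operator
\[
(\K f)(\z)=n^{-1}\E\{(\z^\top\z')^2f(\z')\mid\z\},
\]
where $\z'$ is an independent copy of $\z$. We shall see that $\|\K\|\le\rho+o(1)$. For a unit vector $a$ let $\phi_a(\z)=(a^\top\z)^2$, and define
\[
\tau^2(a)=\var(\phi_a)+2\sum_{k\ge1}\langle\phi_a,\K^k\phi_a\rangle,\qquad
\sigma_i^2=c_p\{\E(e_i^\top\y)^4-1\}+y_p\tau^2(e_i).
\]
To estimate these quantities, for $w\in\mathbb R^p$ put
\begin{equation}\label{tauhat}
\hat b_j=\Big(\frac{w^\top v_j}{\hat d_j}\Big)^2,\quad \hat\phi=\{M(\hat d)\circ M(\hat d)\}^{-1}\hat b,\quad
\hat\tau^2(w)=\frac{|\hat\phi|^2+2\hat\phi^\top\hat b-2|\hat b|^2}{n}-1 .
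\end{equation}
Let $\tilde Fw_i=\tilde\lambda_iw_i$ with $w_i^\top S_2(\hat d)w_i=1$, and set
\[
\hat\sigma_i^2=c_p\Big\{\frac1{T\tilde\lambda_i^2}\sum_{j=1}^T(w_i^\top u_j)^4-1\Big\}+y_p\hat\tau^2(w_i).
\]
This statistic does not depend on the choice of coordinates. Inverting the entrywise square of a residual matrix is a device from heteroscedastic regression \cite{HRK,CJN}.

\begin{theorem}\label{th3}
Under Assumptions~\ref{A1}--\ref{A4}, $\sigma_i$ is bounded away from zero and infinity, $\hat\sigma_i^2-\sigma_i^2\xrightarrow{p}0$, and
\[
\frac{\sqrt p}{\hat\sigma_i}\Big(\frac{\tilde\lambda_i}{\lambda_i}-1\Big)\xrightarrow{d}\N(0,1).
\]
\end{theorem}

\begin{remark}
If $\z$ has independent coordinates in some orthonormal basis, then $\K\phi_a\to y$ and $\K1\to y$ in $L^2$, so $\langle\phi_a,\K^k\phi_a\rangle\to y^k$. If also $\E(e_i^\top\y)^4=\E(e_i^\top\z)^4=\nu_i$, then
\[
\sigma_i^2=(y+c)\nu_i-c-\frac{y(1-3y)}{1-y}+o(1),
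\]
which is the variance in \cite{XZZ}. Under our assumptions, $\hat\sigma_i^2$ therefore solves the estimation problem raised there, without a consistent estimator of $\Sigma_2$.
\end{remark}

\begin{remark}
Our assumptions are stronger than those of \cite{XZZ} in two respects. First, centering at $\lambda_i$ itself uses $\lambda_i\gg\sqrt n$. Second, we require sub-Gaussian tails in place of four moments. These tails are essential to Lemma~\ref{L7}, which shows that $\|\E\{(a^\top\z)\z^{\otimes3}\}\|_F^2=o(n^{3/2})$. Indeed, for independent signs $\varepsilon_k$, the isotropic vector $\z=\varepsilon_0(1,(\varepsilon_k\varepsilon_l)_{1\le k<l\le m})$ has sub-exponential marginals, and for $a=e_1$ this squared norm is of order $m^3\asymp p^{3/2}$.
\end{remark}

\section{Proofs of the theorems}\label{sec3}

Theorems~\ref{th1} and \ref{th3} are reduced by perturbation arguments to the following properties of $\hat Q=S_2(\hat d)^{-1}$. These are proved in Section~\ref{sec4} in three steps. We first study the oracle weights $d_j^*=1-|\z_j|^2/n$. We then show that $L$ is strongly concave near $d^*$, which locates $\hat d$. Finally we compute the effect of $\hat d-d^*$, which is not negligible at the scale of the CLT. A sequence is called {\it asymptotically} $\N(m_n,s_n^2)$ if the bounded Lipschitz distance from its law to this law tends to zero.

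\begin{proposition}\label{P}
Let Assumptions~\ref{A1}--\ref{A3} hold. Let $V$ be a deterministic $p\times q$ matrix with orthonormal columns and $a$ a deterministic unit vector.

(a) With probability tending to one $\hat d$ exists and is unique. Moreover, $\|\hat d-d^*\|_\infty=O_p(n^{-2/5})$ and $\|\hat Q\|+\|\hat Q^{-1}\|=O_p(1)$.

(b) $\|V^\top(\hat Q-I)V\|=O_p(\sqrt{q/n})$.

(c) $\sqrt n\,a^\top(\hat Q-I)a$ is asymptotically $\N(0,\tau^2(a))$.

(d) If a random vector $\alpha$ satisfies $|\alpha-a|=o_p(n^{-1/4})$, then $\hat\tau^2(\hat Q\alpha)-\tau^2(a)\xrightarrow{p}0$.
\end{proposition}

Put $Y=(\y_1,\dots,\y_T)$ and $P=YY^\top/T$. The standard sub-Gaussian covariance bound \cite[Theorem 4.6.1]{Ve} gives, for $V$ independent of $Y$,
\begin{equation}\label{Pb}
\|P\|=O_p(1),\qquad \|V^\top(P-I)V\|=O_p(\sqrt{q/n}).
\end{equation}

\noindent{\bf Proof of Theorem~\ref{th1}.}
The nonzero $\tilde\lambda_i$ are the nonzero eigenvalues of $T^{-1}Y^\top\Lambda^{1/2}\hat Q\Lambda^{1/2}Y$. Partition $\hat Q$ into blocks $\hat Q_{[kl]}$ after the first $q$ coordinates. Then
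\[
\hat Q=B^\top\hat Q_{[11]}B+\diag\big(0,\hat Q_{[22]}-\hat Q_{[21]}\hat Q_{[11]}^{-1}\hat Q_{[12]}\big),\qquad B=(I_q,\ \hat Q_{[11]}^{-1}\hat Q_{[12]}).
\]
Since $\lambda_{q+1}\le1$, the second term contributes a matrix of norm $O_p(1)$. The first has rank $q$, so $\tilde\lambda_{q+1}=O_p(1)$.

Let $\Gamma=B\Lambda B^\top$, which differs from $\diag(\lambda_1,\dots,\lambda_q)$ by $O_p(1)$ in norm. Write $B\Lambda^{1/2}=\Gamma^{1/2}V^\top$, where $V$ has orthonormal columns and is independent of $Y$. The first term contributes the eigenvalues of $\hat Q_{[11]}\Gamma^{1/2}(V^\top PV)\Gamma^{1/2}$. By Proposition~\ref{P}(b), \eqref{Pb} and two applications of the min-max principle, these are the eigenvalues of $\Gamma$ times factors that are uniformly $1+O_p(\sqrt{q/n})$. Weyl's inequality completes the proof.\quad$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{th2}.}
We use the usual second moment method. Let $\ell_\theta$ be the likelihood ratio of $m$ observations from $\N(0,I_k+\theta uu^\top)$ against $\N(0,I_k)$, averaged over a uniform unit vector $u$. For $|\theta|,|\theta'|<1$, a Gaussian integral gives
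\begin{equation}\label{sm}
\E(\ell_\theta\ell_{\theta'})=\E(1-\theta\theta'\omega)^{-m/2},
\end{equation}
where the left side is computed under $\N(0,I_k)$ and $\omega=(e_1^\top u)^2$.

(a) Take $\Sigma_2=I$, and compare $\Sigma_1=\diag(\lambda I_q,I)$ with $\Sigma_1=\diag(\lambda(I_q+\theta uu^\top),I)$, where $\theta=\frac12\sqrt{q/T}$. The moments of $q\omega$ are at most those of $\chi_1^2$, so $\E\ell_\theta^2\le\E e^{q\omega/4}\le\sqrt2$. The total variation distance is thus at most $\frac12(\sqrt2-1)^{1/2}<1/3$. No number is within relative error $\theta/3$ of both $\lambda$ and $\lambda(1+\theta)$, and (a) follows.

(b) Fix $\pi\in(y/\rho,y)$ and let $\epsilon=1/\{2\max(\lambda,\lambda')\}$. Let the first population be $\N(0,I)$ and the second
\[
\pi\N\Big(0,\frac{1-\epsilon}\pi(I-\theta uu^\top)\Big)+(1-\pi)\N\Big(0,\frac\epsilon{1-\pi}I\Big).
\]
Then $\Sigma_2=I-(1-\epsilon)\theta uu^\top$, and $\theta=(1-1/\lambda)/(1-\epsilon)$ gives $\lambda_1=\lambda$. Define $\theta'$ from $\lambda'$ in the same way. Both tend to one from below. After whitening, the two components have covariances at most $I/\pi$ and $I/(1-\pi)$, and the second has trace $o(n)$. Since $y/\pi<\rho$, the required tail bounds hold.

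Reveal the component labels, which can only increase the distance. The second component is the same in both families. With probability tending to one, the number $m$ of observations from the first is at most $(1-\kappa)p$. By \eqref{sm} with $k=p$,
\[
\E(\ell_{-\theta}-\ell_{-\theta'})^2\le2\E\{(1-\omega)^{-m/2}-(1-\theta\theta'\omega)^{-m/2}\}\le(1-\theta\theta')\,m\,\E\{\omega(1-\omega)^{-m/2-1}\}.
\]
The last expectation is the ratio of beta functions ${\rm B}(\frac32,\frac{p-m-3}2)/{\rm B}(\frac12,\frac{p-1}2)=O(1/p)$. Hence the distance tends to zero.\quad$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{th3}.}
Let $\epsilon=\sqrt{q/n}+\lambda_i^{-1/2}=o(n^{-1/4})$ and $t_k=(\lambda_k/\tilde\lambda_i)^{1/2}$. In terms of $\alpha=\hat Q^{-1}w_i$ and $\beta=\tilde\lambda_i^{-1/2}\Lambda^{1/2}w_i$, the eigenvector equation reads
\begin{equation}\label{ev}
\alpha_k=t_k(P\beta)_k,\qquad\beta_k=t_k(\hat Q\alpha)_k,\qquad\alpha^\top\hat Q\alpha=\beta^\top P\beta=1 .
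\end{equation}
The normalization gives $|P\beta|+|\hat Q\alpha|=O_p(1)$. Hence the last $p-q$ coordinates of $\alpha$ and $\beta$ have norm $O_p(\epsilon)$. By Proposition~\ref{P}(b) and \eqref{Pb}, the first $q$ have norm $1+O_p(\epsilon)$, and for $k\le q$,
\[
(\hat Q\alpha)_k=\alpha_k+f_k,\qquad(P\beta)_k=\beta_k+f_k',\qquad |f|+|f'|=O_p(\epsilon).
\]
Thus $(1-t_k^2)\alpha_k=t_k^2f_k+t_kf'_k$, and symmetrically for $\beta_k$. By Theorem~\ref{th1} and Assumption~\ref{A4}, $t_i=1+O_p(\epsilon)$, while the other $t_k$ stay away from one. After choosing the sign of $w_i$, we obtain
\begin{equation}\label{evb}
|\alpha-e_i|+|\beta-e_i|=O_p(\epsilon).
\end{equation}
Next use \eqref{evb} for the coordinates $k\le q$, and both \eqref{ev} and \eqref{evb} for $k>q$. This gives
\[
(P\beta)_i=P_{ii}\beta_i+\tilde\lambda_i^{-1/2}\Delta+O_p(\epsilon^2),\qquad
(\hat Q\alpha)_i=\hat Q_{ii}\alpha_i+\tilde\lambda_i^{-1/2}\Delta+O_p(\epsilon^2),
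\]
where $\Delta=\sum_{k>q}P_{ik}\lambda_k^{1/2}\hat Q_{ki}$. Given the second sample, $\Delta$ is centered with variance $O_p(1/T)$. Multiplying the first two equations of \eqref{ev} for $k=i$, we find
\[
\tilde\lambda_i/\lambda_i=P_{ii}\hat Q_{ii}+o_p(n^{-1/2}).
\]
The two factors are independent. By Lyapunov's theorem and Proposition~\ref{P}(c), $\sqrt p(\tilde\lambda_i/\lambda_i-1)$ is asymptotically $\N(0,\sigma_i^2)$.

Since $\|\K\|\le\rho+o(1)$, $\sigma_i$ is bounded. For the lower bound, note that
\[
\langle\phi_a,\K\phi_a\rangle=\frac{\|\E\phi_a\z\z^\top\|_F^2}n\ge\frac{(\E\phi_a|\z|^2)^2}{np},\qquad \E\phi_a|\z|^2\ge p-Cp\var(\phi_a)^{1/2}.
\]
So $\var(\phi_a)$ and $\langle\phi_a,\K\phi_a\rangle$ cannot both be small.

Finally, $w_i^\top u_j=\tilde\lambda_i^{1/2}\beta^\top\y_j$. By \eqref{evb}, the $\ell_4$ norm of $Y^\top(\beta-e_i)$ is at most $\|Y\||\beta-e_i|=o_p(T^{1/4})$. Hence $T^{-1}\sum_j(\beta^\top\y_j)^4=\E(e_i^\top\y)^4+o_p(1)$. Together with Proposition~\ref{P}(d), this proves the consistency of $\hat\sigma_i^2$.\quad$\square$

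\section{Some technical lemmas}\label{sec4}

We may assume that $|\z|^2\le\rho n$ almost surely, after an arbitrarily small increase of $\rho$. Indeed, conditioning $\z$ on this event changes the law of the sample by $o(1)$ in total variation. By the Cauchy--Schwarz inequality, it changes $\E\z\z^\top$ by $o(n^{-1/2})$ in norm. Whitening again leaves $\hat d$ and $M(\hat d)$ unchanged, and moves $d^*$, $\hat Q$ and $\alpha$ by $o_p(n^{-1/2})$ in the norms of Proposition~\ref{P}. Under the natural coupling, $\phi_a$ and the kernel of $\K$ move by $o(1)$ in $L^2$. The property $\E\z=0$ is not needed below. Since now $\K1=|\z|^2/n\le\rho$, Schur's test gives $\|\K\|\le\rho$.

Write $\x=\z/\sqrt n$ for any copy of $\z$. The notation $O_*(r)$ stands for a variable whose $L^k$ norm is at most $C_kr$ for every $k$. An event is {\it overwhelming} if its probability is at least $1-e^{-\kappa n}$ for large $n$. Bounds are uniform over indices, over deterministic vectors in the unit ball, and over deterministic symmetric matrices of bounded nuclear norm. Let $\E_k$ be expectation given $\z_1,\dots,\z_k$. With $D=\diag(d^*)$, define
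\[
Q=(XD^{-1}X^\top+n^{-2}I)^{-1},\qquad G=\sqrt n(Q-I),\qquad M=D^{-1}-D^{-1}X^\top QXD^{-1}.
\]
Then $0\preceq M\preceq(1-\rho)^{-1}I$. A subscript $J$ or $j$ on $Q$ or $G$ means that those observations are omitted. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
M_{jj}=\frac1{d_j^*+\x_j^\top Q_j\x_j},\quad Q=Q_j-M_{jj}Q_j\x_j\x_j^\top Q_j,\quad I=n^{-2}Q+\sum_jM_{jj}Q_j\x_j\x_j^\top .
\end{equation}

\begin{lemma}\label{L1}
For $J$ of bounded size, $\kappa I\preceq\sum_{j\notin J}\x_j\x_j^\top\preceq CI$ on an overwhelming event. In particular, $\|Q_J\|=O_*(1)$.
\end{lemma}

\noindent{\bf Proof.}
The upper bound is the usual net argument for sub-Gaussian vectors. For the lower bound fix $\theta\in(\rho,1)$ and $t>0$, and let $m=\lceil\theta n\rceil$. Relabel so that $J$ comes last. Put $R=(\sum_{j\le m}\x_j\x_j^\top+tI)^{-1}$, define $R_j$ by omitting $\x_j$, and let $\bar R=\E R_1$.

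Since $0\le a^\top(R_j-R)a\le(a^\top R_j\x_j)^2$, the Efron--Stein inequality gives $\var(a^\top Ra)\le C_t/n$, and likewise for $R_1$. Conditioning on $\x_1$ shows that $\x_1^\top(R_1-\bar R)\x_1$ has $L^2$ norm at most $C_tn^{-1/2}$. Taking expectations in $I=tR+\sum_{j\le m}R_j\x_j\x_j^\top/(1+\x_j^\top R_j\x_j)$ therefore yields, in operator norm,
\[
\bar R\Big(tI+\frac mn\E\frac{\z\z^\top}{1+\x^\top\bar R\x}\Big)=I+o(1).
\]
Thus $\|\bar R\|\le\{1+o(1)\}(1+\rho\|\bar R\|)/\theta$. For large $n$ we get $\|\bar R\|\le C_0:=2/(\theta-\rho)$, a bound free of $t$. One observation changes $\tr R$ by at most $1/t$, so $\tr R\le2C_0n$ overwhelmingly by the bounded differences inequality. Condition on such an $R$.

It remains to treat $\mathcal T=\{v:|v|=1,\ v^\top R^{-1}v\le2t\}$, since other unit vectors satisfy $\sum_{j\le m}(v^\top\x_j)^2>t$. We apply the small-ball method of \cite{KM} to the remaining $m'\ge(1-\theta)n/2$ observations. Let $\psi(s)=\min(|s|,1)$. The Paley--Zygmund inequality gives $\E\psi(v^\top\z)\ge\kappa_0>0$ for all unit $v$. By symmetrization and contraction, with random signs $\varepsilon_j$,
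\[
\E\sup_{v\in\mathcal T}\Big|\frac1{m'}\sum_j\psi(v^\top\z_j)-\E\psi(v^\top\z)\Big|
\le\frac{4\sqrt{2t}}{m'}\E\Big|R^{1/2}\sum_j\varepsilon_j\z_j\Big|\le4\Big(\frac{2t\tr R}{m'}\Big)^{1/2}.
\]
Choose $t$ so that this is at most $\kappa_0/4$. By bounded differences, the empirical mean overwhelmingly exceeds $\kappa_0/2$ on all of $\mathcal T$. Then $\sum_j(v^\top\z_j)^2\ge m'\kappa_0^2/4$ on $\mathcal T$.\quad$\square$

\begin{lemma}\label{L2}
For $J$ of bounded size, $a^\top G_Ja'=O_*(1)$ and $a^\top(G-G_J)a'=O_*(n^{-1/2})$. Moreover, $\|V^\top GV\|=O_p(\sqrt q)$.
\end{lemma}

\noindent{\bf Proof.}
The second bound follows by removing one observation at a time as in \eqref{SM}. The martingale differences of $a^\top Qa$ are $(\E_k-\E_{k-1})a^\top(Q-Q_k)a$, and
\[
0\le\E_ka^\top(Q_k-Q)a\le Cn^{-1}\z_k^\top\E_{k-1}(Q_kaa^\top Q_k)\z_k .
\]
Their conditional sub-exponential norms are thus at most $Cn^{-1}\E_{k-1}\|Q_k\|^2$. The event $\mathcal E=\{\max_k\E_{k-1}\|Q_k\|^2\le C\}$ is overwhelming by Lemma~\ref{L1}, the bound $\|Q_k\|\le n^2$ and Markov's inequality. Bernstein's inequality for the stopped martingale gives
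\begin{equation}\label{bern}
\Pr\{|a^\top(Q-\E Q)a|>s,\ \mathcal E\}\le2e^{-\kappa n\min(s,s^2)}.
\end{equation}

Let $\bar Q=\E Q_1$ and $\Delta=\|\bar Q-I\|$, which is bounded. By \eqref{bern}, $\x_1^\top(Q_1-\bar Q)\x_1=O_*(n^{-1/2})$. Taking expectations in the last identity of \eqref{SM} gives
\[
\bar Q\Gamma=I+O(n^{-1/2}),\qquad\Gamma=\E\frac{\z\z^\top}{1+\x^\top(\bar Q-I)\x}.
\]
The denominator is positive and within $\rho\Delta$ of one, so $\|\Gamma^{-1}-I\|\le\rho\Delta$. Hence $\Delta\le\rho\Delta+O(n^{-1/2})$, that is, $\Delta=O(n^{-1/2})$. The remaining claims follow from \eqref{bern}, by polarization and by a union bound over a net of $9^q$ points.\quad$\square$

\medskip
Fix the unit vector $a$. A {\it fresh} copy of $\z$ is one independent of the sample and of the other fresh copies. For fresh $\z,\z'$, put $\zeta=a^\top\z$, $\zeta'=a^\top\z'$, $\xi=\z^\top\z'/\sqrt n$ and
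\[
r(\z)=a^\top G\x,\quad h(\z)=\zeta+r(\z),\quad\gamma(\z)=\x^\top G\x,\quad\eta(\z,\z')=\xi+\x^\top G\x' .
\]
All are $O_*(1)$. Note that $h(\z)=a^\top Q\z$ and $\eta(\z,\z')=\z^\top Q\z'/\sqrt n$. Their sample counterparts are
\[
h_j=a^\top Q\z_j/d_j^*,\qquad\gamma_j=\sqrt n(1-M_{jj}),\qquad\eta_{jk}=-\sqrt nM_{jk}\quad(j\ne k).
\]
Indeed, let $X_J$, $D_{JJ}$ and $M_{JJ}$ be the submatrices indexed by $J$. Woodbury's formula gives
\[
M_{JJ}=(D_{JJ}+X_J^\top Q_JX_J)^{-1},\qquad QX_JD_{JJ}^{-1}=Q_JX_JM_{JJ}.
\]
The inverted matrix is $I+O_*(n^{-1/2})$ and $\|M_{JJ}\|\le C$. Hence for distinct $j,k\in J$, up to errors $O_*(n^{-1/2})$,
\begin{equation}\label{fresh}
h_j=a^\top Q_J\z_j,\qquad\gamma_j=\x_j^\top G_J\x_j,\qquad\eta_{jk}=\z_j^\top Q_J\z_k/\sqrt n .
\end{equation}
Write $W_B=\tr(BG)$, which is $O_*(\|B\|_1)$. By \eqref{fresh} and Lemma~\ref{L2}, any fixed joint moment of the $h_j,\gamma_j,\eta_{jk}$ and $W_B$ changes by $o(1)$ when distinct indices are replaced by distinct fresh copies.

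\begin{lemma}\label{L3}
Let $N$ be $M\circ M$ with its diagonal set to zero. Then $\|N\|\le C$ and $\lambda_{\min}(N)\ge-o_p(1)$.
\end{lemma}

\noindent{\bf Proof.}
The row sums of $N$ are at most $\|M\|^2$. Let $\K_Q$ be the integral operator with kernel $\eta(\z,\z')^2$. It is positive semidefinite, and its norm is at most $\|Q\|^2$ by Schur's test. Since $N_{jk}=O_*(1/n)$, closed walks with a repeated index contribute $O(1/n)$ to $\E\tr N^m$. By \eqref{fresh}, for each fixed $m\ge2$,
\[
\E\tr N^m=\E\tr\K_Q^m+o(1),
\]
and both sides are bounded. Approximate $f(s)=\max(-s,0)$ uniformly on $[-C,C]$ by polynomials. The event $\|Q\|^2>C$ is negligible by Lemma~\ref{L1}. We obtain $\E\tr N^2f(N)=\E\tr\K_Q^2f(\K_Q)+o(1)=o(1)$.\quad$\square$

\begin{lemma}\label{L4}
Parts (a) and (b) of Proposition~\ref{P} hold. With $b=(h_j^2)_{j\le n}$ and $\gamma=(\gamma_j)_{j\le n}$, we also have $\|M(\hat d)\circ M(\hat d)-I-N\|=o_p(1)$ and
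\begin{equation}\label{lin}
\sqrt n\,a^\top(\hat Q-I)a=W_{aa^\top}-n^{-1}b^\top(I+N)^{-1}\gamma+o_p(1).
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Work on the event of Lemma~\ref{L1}. On the cube $\|d-d^*\|_\infty\le n^{-1/4}$ we have $\|M(d)-M\|\le Cn^{-1/4}$. Since $\max_j|M_{jj}-1|=o_p(1)$ and $\|A\circ B\|\le\|A\|\|B\|$, it follows that $\|M(d)\circ M(d)-I-N\|=o_p(1)$ uniformly on the cube. By Lemma~\ref{L3} we may assume $M(d)\circ M(d)\succeq I/2$ there.

Let $d^*+\delta$ maximize $L$ over the cube. Put $g=\nabla L(d^*)$, so that $g_j=-n^{-1/2}\gamma_j+O(n^{-2})$. By \eqref{grad}, $\nabla L(d^*+\delta)=g-H\delta$, where $H$ is the average of $M(d)\circ M(d)$ along the segment. Moving $\delta_j$ towards zero cannot increase $L$, so
\[
\delta_j(g-H\delta)_j\ge0\qquad\text{for each }j.
\]
Summing gives $|\delta|\le2|g|=O_p(1)$. The individual inequalities give
\[
\tfrac12|\delta_j|\le|g_j|+\sum_{k\ne j}H_{jk}|\delta_k|\le|g_j|+2\Big(\sum_{k\ne j}M_{jk}^4\Big)^{1/2}|\delta|+Cn^{-1/2}\|\delta\|_\infty .
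\]
Both $n^{-1/2}\gamma_j$ and the square root are $O_*(n^{-1/2})$. A union bound yields $\|\delta\|_\infty=O_p(n^{-2/5})$. With probability tending to one the maximizer is therefore interior. Being a critical point of a concave function with negative definite Hessian, it is the unique global maximizer. This proves (a), and $\delta=H^{-1}g$.

Put $f_j=Q\x_j/d^*_j=M_{jj}Q_j\x_j$. A resolvent expansion gives, in operator norm,
\begin{equation}\label{exp}
\hat Q=Q+\sum_j\delta_jf_jf_j^\top+O(\|\delta\|_\infty^2+n^{-2}).
\end{equation}
Since $n(a^\top f_j)^2=b_j$ and $|b|+|\gamma|=O_p(\sqrt n)$, this implies \eqref{lin}.

For (b), by Lemma~\ref{L2}, \eqref{exp} and the Cauchy--Schwarz inequality, it suffices to show that $\sup_{|v|=1}\sum_j(v^\top V^\top f_j)^4=O_p(q/n)$. Given $Q_j$ with $\|Q_j\|\le C$, a net argument gives $\Pr\{n|V^\top f_j|^2>C_1(q+s)\}\le e^{-s}$. Thus the indices with $n|V^\top f_j|^2>2C_1q$ contribute $O_p(q^2e^{-q}/n)$. The others contribute at most $2C_1qn^{-1}\|\sum_jf_jf_j^\top\|\le Cq/n$.\quad$\square$

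\begin{lemma}\label{L5}
$W_B$ is asymptotically $\N(\E W_B,\var W_B)$, uniformly over $\|B\|_1\le C$.
\end{lemma}

\noindent{\bf Proof.}
By \eqref{SM} and $M_{kk}=1+O_*(n^{-1/2})$,
\begin{equation}\label{inc}
W_B=\tr(BG_k)-n^{-1/2}\z_k^\top Q_kBQ_k\z_k+O_*(n^{-1}).
\end{equation}
With $R_k=\E_{k-1}(Q_kBQ_k)$, orthogonality of martingale differences gives
\[
W_B-\E W_B=-n^{-1/2}\sum_k(\z_k^\top R_k\z_k-\tr R_k)+O(n^{-1/2})\quad\text{in }L^2.
\]
The summands are $O_*(1)$, so Lyapunov's condition holds. Their conditional variances are $v(R_k)$, where $v(R)=\var_\z(\z^\top R\z)$. By the martingale CLT, applied along subsequences, it suffices to prove $\var v(R_k)=O(1/n)$.

For $j<k$ let $A=Q_{\{j,k\}}$, $R'=\E_{k-1}(ABA)$ and $\Delta=R_k-R'$. Then
\[
v(R_k)-v(R')=2\tr(\Psi\Delta)+v(\Delta),\qquad\Psi=\E_\z\{(\z^\top R'\z-\tr R')\z\z^\top\}.
\]
The matrices $A,R',\Psi$ do not involve $\z_j$, and $\|\Psi\|=O_*(1)$. Expand $B$ in its unit eigenvectors $u$. For each of them $Q_ku=Au-\mu A\x_j$, with $|\mu|\le C|u^\top A\x_j|=O_*(n^{-1/2})$. So $\tr(\Psi\Delta)$ is a combination, with bounded total weight, of conditional expectations of
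\[
-2\mu\,u^\top A\Psi A\x_j+\mu^2\x_j^\top A\Psi A\x_j=O_*(1/n).
\]
The same expansion gives $\z^\top\Delta\z=O_*(n^{-1/2})$ for a fresh $\z$, so $v(\Delta)=O_*(1/n)$. The Efron--Stein inequality finishes the proof.\quad$\square$

\medskip
Condition on finitely many fresh copies $\z^1,\z^2,\dots$, and write $\E_G$ for the conditional expectation. By Lemma~\ref{L5} and linearity in $B$, the variables $W_B$ and $u^\top Gu'$, with $u,u'\in\{a,\x^1,\x^2,\dots\}$, obey the Gaussian moment formula up to a uniform $o(1)$. Their means and covariances are bounded multilinear forms in the vectors involved. If some $\x^l$ occurs exactly once in such a form, the form is the inner product of $\x^l$ with a bounded vector independent of it, and so it is $O_*(n^{-1/2})$. This gives the following rule for computing moments up to $o(1)$.

\begin{quote}
{\bf (G)} Given the fresh copies, these variables may be treated as jointly Gaussian. Each $r(\z^l)$ and each $(\x^l)^\top G\x^m$ with $l<m$ is centered and uncorrelated with all the others, except that $r(\z^l)$ may be correlated with $\gamma(\z^l)$.
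\end{quote}

Define $\Phi(B)=\E\{(\z^\top B\z)\x\x^\top\}$. Then $\|\Phi(B)\|_1\le\rho\|B\|_1$, and $\K$ maps the function $\z^\top B\z$ to $\z^\top\Phi(B)\z$. Put $\R=\K(1-\K)^{-1}$, with kernel $\R(\z,\z')$, and
\[
\phi=\phi_a,\qquad s=\R\phi,\qquad\bar b=\phi+s=(1+\R)\phi .
\]

\begin{lemma}\label{L6}
Up to errors $O_*(n^{-1/2})$,
\begin{equation}\label{two}
\E_Gh(\z)^2=\bar b(\z),\qquad\E_Gr(\z)^2=s(\z),\qquad\E_G\eta(\z,\z')^2=\R(\z,\z').
\end{equation}
Moreover, with $\z$ fresh and up to errors $O(n^{-1/2})$,
\begin{align}
\E W_{B-\Phi(B)}&=\E\{\gamma(\z)\,\z^\top BG\x\},\label{mean}\\
\cov(W_{B-\Phi(B)},W_{B'})&=\E\{(\z^\top BQ\z-\tr B)\,\z^\top QB'Q\z\}\nonumber\\
&\quad+\E\{\gamma(\z)\,\z^\top BG\x\,(W_{B'}-\E W_{B'})\}.\label{cov}
\end{align}
\end{lemma}

\noindent{\bf Proof.}
Let $|u|\le1$ and let $\Psi$ be symmetric with $\|\Psi\|\le1$. Insert the transpose of the last identity in \eqref{SM} to the right of $\Psi$, and then use the second identity. This gives
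\[
u^\top Q\Psi u=\sum_j\{(u^\top Q_j\Psi\x_j)(\x_j^\top Q_ju)-(u^\top Q_j\x_j)^2\x_j^\top Q_j\Psi\x_j\}+O_*(n^{-1/2}).
\]
By Lemma~\ref{L2} we may replace the left side by $u^\top\Psi u$, and $\x_j^\top Q_j\Psi\x_j$ by $\x_j^\top\Psi\x_j$. Take expectations and then the supremum over $\Psi$. With $R=\E(Q_1uu^\top Q_1)$ we get $\|uu^\top-R+\Phi(R)\|_1=O(n^{-1/2})$. Since $|Qu-Q_1u|=O_*(n^{-1/2})$,
\[
\|\E(Quu^\top Q)-(1-\Phi)^{-1}(uu^\top)\|_1=O(n^{-1/2}).
\]
The choices $u=a$ and $u=\x'$ give \eqref{two}, because $\E_Gr(\z)=O_*(n^{-1/2})$.

Next multiply the last identity in \eqref{SM} by $B$, take the trace, and expand $M_{jj}$ by \eqref{fresh}:
\[
W_B=-\frac1{\sqrt n}\sum_j(\z_j^\top BQ_j\z_j-\tr BQ_j)+\frac1n\sum_j(\x_j^\top G_j\x_j)\,\z_j^\top BQ_j\z_j+O_*(n^{-1/2}).
\]
Multiply by $1$ or by $W_{B'}-\E W_{B'}$ and take expectations. Each term of the first sum is centered given the other observations. By \eqref{inc}, this sum contributes zero or the first term on the right of \eqref{cov}, respectively. In the second sum pass to a fresh copy, and use $\z^\top BQ\z=\z^\top B\z+\z^\top BG\x$ and $\E_\z\{\gamma(\z)\z^\top B\z\}=W_{\Phi(B)}$.\quad$\square$

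\medskip
For $B=aa^\top$, the right side of \eqref{mean} is $\chi:=\E\{\zeta r(\z)\gamma(\z)\}$. This is the potential bias mentioned in Section~\ref{sec1}. We bound it with two known results, in which $g\sim\N(0,I_p)$. Talagrand's comparison theorem \cite[Section 8.6]{Ve} gives $\E\,\nu(\z)\le CK\,\E\,\nu(g)$ for every seminorm $\nu$; here $\z$ may be centered by a random sign. For symmetric $p\times p$ matrices $A_l$, we have $\E\|\sum_lg_lA_l\|\le\{2\log(2p)\|\sum_lA_l^2\|\}^{1/2}$ \cite[Theorem 4.1.1]{Tr}. Talagrand's theorem was used to control the moments of sub-Gaussian laws in \cite{DHPT}, for a different purpose.

\begin{lemma}\label{L7}
Let $\mathsf A=\E(\zeta\,\z^{\otimes3})$. Then $\chi=n^{-3/2}\|\mathsf A\|_F^2+o(1)$ and $\|\mathsf A\|_F^2\le Cn^{4/3}\log^3n$. In particular, $\chi\to0$.
\end{lemma}

\noindent{\bf Proof.}
Condition on $\z$, and let $B=\x\x^\top$ and $B'=(a\x^\top+\x a^\top)/2$. Then $\gamma(\z)=W_B$ and $r(\z)=W_{B'}$. By (G), $r(\z)$ is asymptotically centered and uncorrelated with $W_{\Phi(B)}=\E_{\z'}\{\xi^2\gamma(\z')\}$. So \eqref{cov} gives, with $\eta=\eta(\z,\z')$,
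\[
\chi=\E\{\zeta(\xi\eta-|\x|^2)h(\z')\eta\}+\E\{\zeta\xi\,\gamma(\z')(\x^\top G\x')r(\z)\}+o(1).
\]
By (G) and \eqref{two}, this equals $\E[\zeta\zeta'\xi\{\R(\z,\z')-|\x|^2\}]+o(1)$. Bessel's inequality gives $|\E f(\z)\z|\le\|f\|_{L^2}$, whence
\[
|\E\{f_1(\z)f_2(\z')\xi\}|\le n^{-1/2}\|f_1\|_{L^2}\|f_2\|_{L^2}.
\]
This removes the term $|\x|^2$. Applied given $\z''$, it also removes the second term of
\[
\R(\z,\z')=\xi^2+\E_{\z''}\{(\z^\top\x'')^2\R(\z'',\z')\}.
\]
What remains is $\E(\zeta\zeta'\xi^3)=n^{-3/2}\|\mathsf A\|_F^2$.

View $\mathsf A$ as a symmetric trilinear form and let $t=\|\mathsf A\|_F$. Then $|\mathsf A(u,v,w)|\le C|u||v||w|$ and $t^2=\E\{\zeta\mathsf A(\z,\z,\z)\}$. The quadratic form $u\mapsto\|\mathsf A(u,\cdot,\cdot)\|_F^2$ has trace $t^2$. Let $\Pi$ project onto its leading $k$ eigenvectors. Let $A_1,\dots,A_p$ be the matrix slices of the tensor obtained by applying $I-\Pi$ to all three arguments of $\mathsf A$. Then $\|\sum_lA_l^2\|\le t^2/k$, and
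\[
|\mathsf A(\z,\z,\z)|\le n\Big(C|\Pi\z|+\Big\|\sum_l(e_l^\top\z)A_l\Big\|\Big).
\]
The event $|\zeta|>\log n$ contributes $o(1)$ to $t^2$, and $\E|\Pi\z|\le\sqrt k$. The two quoted results give
\[
t^2\le Cn\log n\,\big(\sqrt k+t\sqrt{(\log n)/k}\big).
\]
Hence $t^2\le C(n\sqrt k\log n+n^2k^{-1}\log^3n)$. Take $k=\lceil n^{2/3}\rceil$.\quad$\square$

\begin{lemma}\label{L8}
For every fixed continuous function $f$ on $[-1/2,\infty)$,
\begin{align}
n^{-1}b^\top f(N)\gamma&=W_{B(f)}+o_p(1),\qquad B(f)=\E[\{f(\R)\bar b\}(\z)\,\x\x^\top],\label{path1}\\
n^{-1}b^\top f(N)b&=\langle\bar b,f(\R)\bar b\rangle+f(0)\{4\langle\phi,s\rangle+2\langle s,s\rangle\}+o_p(1).\label{path2}
\end{align}
\end{lemma}

\noindent{\bf Proof.}
We have $|b|+|\gamma|=O_p(\sqrt n)$ and $\|B(f)\|_1\le C\|f(\R)\|$. By Lemma~\ref{L3} and polynomial approximation, it suffices to take $f(t)=t^k$.

The left side of \eqref{path1} is then an average over $(j_0,\dots,j_k)$ of terms that are $O_*(1)$, so tuples with repeated indices are negligible. By \eqref{fresh},
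\begin{equation}\label{rep}
\E(n^{-1}b^\top N^k\gamma-W_{B(f)})^2=\E\{(\Omega-W_{B(f)})(\Omega'-W_{B(f)})\}+o(1).
\end{equation}
Here $\Omega=h(\z^0)^2\gamma(\z^k)\prod_{l=1}^k\eta(\z^{l-1},\z^l)^2$, and $\Omega'$ is built from the same $G$ and other fresh copies. For $k\ge1$, (G) and \eqref{two} allow us to replace $h^2$ by $\bar b$ and each $\eta^2$ by $\R$ in $\Omega$. Integration over $\z^0,\dots,\z^k$ then turns $\Omega$ into $W_{B(f)}$, so \eqref{rep} tends to zero.

For $k=0$ the replacement omits $(2\zeta r+r^2-s)\gamma$, evaluated at $\z^0$. By (G) and the Gaussian moment formula, this term contributes $2\chi\,\E(\Omega'-W_{B(f)})+o(1)$. That is $o(1)$ by Lemma~\ref{L7}.

The proof of \eqref{path2} is the same, with $h(\z^k)^2$ in place of $\gamma(\z^k)$. For $k=0$ one uses that, by (G), $\E_Gh^4$ may be replaced by $\phi^2+6\phi s+3s^2=\bar b^2+4\phi s+2s^2$.\quad$\square$

\medskip
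\noindent{\bf Proof of Proposition~\ref{P}.}
Parts (a) and (b) are in Lemma~\ref{L4}.

(c) For $f(t)=(1+t)^{-1}$ we have $f(\R)\bar b=\phi$, so $B(f)=\Phi(aa^\top)$. By \eqref{lin} and \eqref{path1},
\[
\sqrt n\,a^\top(\hat Q-I)a=W_{B_*}+o_p(1),\qquad B_*=aa^\top-\Phi(aa^\top).
\]
The variable $W_{B_*}$ is asymptotically normal by Lemma~\ref{L5}. Its mean is $\chi+o(1)=o(1)$ by \eqref{mean} and Lemma~\ref{L7}. For its variance use \eqref{cov} with $B=aa^\top$ and $B'=B_*$. The last term there is $o(1)$ by (G), because $r(\z)$ can only be paired with $\gamma(\z)$, which leaves a centered factor. Also
\[
\z^\top QB_*Q\z=h(\z)^2-\E_{\z'}\{\phi(\z')\eta(\z,\z')^2\},
\]
and by (G) and \eqref{two} the subtracted term may be replaced by $s(\z)$. Treating $r$ as $\N(0,s)$ given $\z$, we obtain
\[
\var W_{B_*}=\E\{(\zeta^2-1+\zeta r)(\zeta^2+2\zeta r+r^2-s)\}+o(1)=\var(\phi)+2\langle\phi,s\rangle+o(1).
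\]
This is $\tau^2(a)+o(1)$.

(d) Let $\hat h_j=\alpha^\top\hat Q\z_j/\hat d_j$, so that $\hat b_j=\hat h_j^2$. By (a),
\[
|\hat h-h|=O_p\{\sqrt n(|\alpha-a|+n^{-2/5})\}=o_p(n^{1/4}).
\]
The $\ell_4$ norm of $h$ is $O_p(n^{1/4})$, so $|\hat b-b|=o_p(\sqrt n)$. By Lemma~\ref{L4} and \eqref{tauhat},
\[
\hat\tau^2(\hat Q\alpha)=n^{-1}b^\top f(N)b-1+o_p(1),\qquad f(t)=(1+t)^{-2}+2(1+t)^{-1}-2 .
\]
Here $f(0)=1$ and $\langle\bar b,f(\R)\bar b\rangle=\langle\phi,\phi\rangle-2\langle\phi,s\rangle-2\langle s,s\rangle$. So \eqref{path2} gives
\[
\hat\tau^2(\hat Q\alpha)=\langle\phi,\phi\rangle-1+2\langle\phi,s\rangle+o_p(1)=\tau^2(a)+o_p(1).\qquad\square
\]

\end{document}
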